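\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,framed,xcolor,hyperref}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\conv}{conv}
\title{Disc Game Dynamics by Elementary Means:\\
A Short Proof of Hamiltonian Closure and Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section{Abstract}

Populations under zero-sum selection often cycle instead of settling. Lechon-Alonso et al.\ explained this for games of finite rank on a continuum of types. In disc game coordinates, the replicator equation is a finite-dimensional Hamiltonian system whose Hamiltonian is the population size. The system is equivalent to adaptive dynamics, and it is Poincar\'e recurrent when the embedded types surround the origin. We give a short, self-contained proof in three steps. Subtracting one disc game at a time produces the coordinates. An integrating factor produces Hamilton's equations. The inequality $e^s\geq\max(s,0)$ bounds the orbits. The proof needs no spectral theorem, no existence theory for measure-valued equations, no change of reference measure, and no equilibrium known in advance. It applies to every disc game embedding and gives an explicit bound on each orbit.

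\section{Introduction}

\subsection{Recurrence in Evolutionary Game Theory}

The replicator equation lets each type grow at a rate equal to its payout against the population. For zero-sum games with finitely many types, its conservative character is classical \cite{AL,Hof}. An interior equilibrium supplies a constant of motion that confines the orbits, the flow preserves a volume, and recurrence follows \cite{BoP,MPP}. Cumulative payouts are natural coordinates for this argument \cite{BaP,MPP}. The same equations are also studied as skew-symmetric Lotka--Volterra systems. There, the population size is a standard Hamiltonian \cite{CDE}, and a matrix congruence gives canonical coordinates \cite{HF}.

Lechon-Alonso et al.\ \cite{Disc} carried this picture to continuous attribute spaces. Building on \cite{Bal18,Bal19,PTA}, they expand the payout as a sum of planar games, using the eigenfunctions of an integral operator. Those functions generate an invariant exponential family, whose parameters obey Hamilton's equations. The spectral construction then supports the rest of their analysis. For example, strict convexity of the Hamiltonian is proved by embedding the game again at each parameter value.

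Yet the replicator equation involves neither eigenfunctions nor a reference measure. \textit{How much of this construction does the theorem need?}

It needs only a factorization of the payout through linearly independent functions. The devices we use to obtain and exploit that factorization are classical. The subtraction step is symplectic Gram--Schmidt, or skew-symmetric Gaussian elimination \cite{Bunch}. Closure through time-integrated fitness coefficients is Karev's method \cite{Karev}, the closest precedent for Theorem 2 below. For symmetric matrices it yields a gradient system \cite{KNB}. The integrated equation also appears in \cite{Disc}, as an explanation of results already proved. The link between convex hulls and minima of moment generating functions is familiar from exponential families \cite{BN} and arbitrage theory \cite{Rogers}. Our contribution is to combine these devices into a short proof of the whole result.

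\subsection{Game Formalism}

Types range over a measurable set $S\subseteq\R^d$. The payout $f:S\times S\to\R$ is measurable and satisfies $f(x,x')=-f(x',x)$. ``Almost everywhere'' refers to Lebesgue measure. Set
\[
R=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad U=\operatorname{diag}(R,\dots,R),\qquad \disc(z,z')=z\T Rz',\qquad v(z)=Uz.
\]
Then $U$ is orthogonal and $z\T Uz=0$ for every $z$. For real functions $a,b$ on $S$, write
\[
(a\wedge b)(x,x')=a(x)b(x')-b(x)a(x').
\]
This is the disc game played in the coordinates $(a,b)$.

\begin{snugshade}
\textbf{Definition:} A \textbf{disc game embedding} of dimension $r$ is a measurable map $y:S\to\R^r$ whose coordinates are linearly independent modulo null sets, and for which
\begin{equation}\label{eq:factor}
f(x,x')=y(x)\T Uy(x')=\sum_{k=1}^{r/2}(y_{2k-1}\wedge y_{2k})(x,x')\quad\text{almost everywhere.}
\end{equation}
\end{snugshade}

\subsection{Objectives}

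Our target is the main result of \cite{Disc}, namely its Theorem 5 with Corollaries 5.1--5.4. The proof consists of Lemma 1, Theorems 2 and 3, and three short corollaries. The table compares the two routes. Numbers in the middle column refer to \cite{Disc}.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.27\textwidth}}
\hline
Step & Original route & Present route\\ \hline
Embedding & Spectral theorem or real Schur form (Theorems 1, 2) & Subtract a disc game\\
Closure & Measure-valued existence theory \cite{OR}, support preservation (Lemma 8), invariant families (Theorem 4) & Integrate a scalar linear equation\\
Strict convexity & Change of reference measure (Lemmas 5, 13) & Linear independence\\
Bounded orbits and convex hull test & Growth along rays from a minimizer (Lemma 13), limits of tilted centroids (Corollary 5.3) & $e^s\geq\max(s,0)$\\ \hline
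\end{tabular}
\end{center}

Beyond basic integration and convexity, we use two textbook facts. First, a $C^1$ vector field on an open subset of $\R^r$ has a unique local $C^1$ flow, and an orbit confined to a compact subset exists for all time. Second, the flow preserves volume if the field has zero divergence (Liouville's theorem \cite[\S16]{Arnold}).

For completeness, we also prove the embedding theorem for games of infinite rank \cite[Theorem 1]{Disc}. Closure and recurrence do not depend on it.

\section{Constructing the Latent Space}

Let $\nu$ be a finite measure on $S$, with the same null sets as Lebesgue measure, such that $f\in L^2(\nu\times\nu)$. Define $Fh(x)=\int f(x,x')h(x')\,d\nu(x')$ on real $L^2(\nu)$. As in \cite{Disc}, the rank of the game is the dimension of $\range F$. Skew-symmetry gives $\langle p,Fq\rangle=-\langle Fp,q\rangle$, so the range of $F$ is orthogonal to its null space. If $F=0$, then $f$ integrates to zero over every measurable rectangle, so $f=0$ almost everywhere.

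\subsection{Finite Rank}

\begin{snugshade}
\textbf{Lemma 1: [Embedding by Subtraction]} A game of finite rank $r$ has a disc game embedding of dimension $r$, whose coordinates form a basis of $\range F$.
\end{snugshade}

\textbf{Proof:} We induct on $r$. If $r>0$, choose any $p,q$ with $\langle p,Fq\rangle=1$, and set $y_1=Fp$, $y_2=Fq$. Then
\[
\langle y_1,p\rangle=0,\qquad \langle y_1,q\rangle=-1,\qquad \langle y_2,p\rangle=1,\qquad \langle y_2,q\rangle=0.
\]
The skew-symmetric payout $f-y_1\wedge y_2$ has operator
\[
F'h=Fh-y_1\langle y_2,h\rangle+y_2\langle y_1,h\rangle .
\]
Hence $\range F=\operatorname{span}(y_1,y_2)+\range F'$ and $F'p=F'q=0$. Every function in $\range F'$ is therefore orthogonal to both $p$ and $q$, whereas no nontrivial combination of $y_1,y_2$ is. So the sum is direct and $F'$ has rank $r-2$. $\square$

\subsection{Arbitrary Rank}

\begin{snugshade}
\textbf{Theorem 1: [Square-Integrable Games]} For any finite Borel measure $\nu$, every skew-symmetric $f\in L^2(\nu\times\nu)$ is a finite or countable sum of disc games, convergent in $L^2(\nu\times\nu)$. The sum can be chosen in real Schur form:
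\[
f=\sum_k(\sqrt{\omega_k}\,a_k)\wedge(\sqrt{\omega_k}\,b_k),\qquad Fb_k=\omega_ka_k,\qquad Fa_k=-\omega_kb_k,
\]
where $\omega_k>0$ and $a_1,b_1,a_2,b_2,\dots$ are orthonormal.
\end{snugshade}

\textbf{Proof:} Take any orthonormal basis $e_1,e_2,\dots$ of $L^2(\nu)$. The coefficients $c_{ij}=\langle e_i,Fe_j\rangle$ of $f$ in the product basis are skew-symmetric. An orthogonal expansion may be regrouped freely, so
\[
f=\sum_{i<j}c_{ij}\,e_i\wedge e_j=\sum_i e_i\wedge\Big(\sum_{j>i}c_{ij}e_j\Big).
\]
This proves the first claim. Appendix Section \ref{app:schur} proves the second. $\square$

\textbf{Remark:} The Schur form gives the coordinates used in \cite{Disc}. In finite rank they satisfy our definition of an embedding, so everything below applies to them. $\square$

\section{Selection in the Latent Space}

\subsection{The Replicator Dynamic}

Let $\pi_0\geq0$ be an integrable initial density. Following \cite{Disc}, we do not normalize densities or centroids. The replicator equation is
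\begin{equation}\label{eq:rep}
\partial_t\pi(x,t)=\phi(x,t)\,\pi(x,t),\qquad \phi(x,t)=\int f(x,x')\pi(x',t)\,dx',\qquad \pi(\cdot,0)=\pi_0 .
\end{equation}
We call $\pi$ a solution if, for all $x$ outside one null set, $\phi(x,t)$ exists and is continuous in $t$, and \eqref{eq:rep} holds at every time. For fixed $x$ this is a scalar linear equation, so
\begin{equation}\label{eq:int}
\pi(x,t)=\pi_0(x)\exp\int_0^t\phi(x,s)\,ds .
\end{equation}
In particular, absent types never appear, and we restrict the game to $S=\{\pi_0>0\}$.

\subsection{Hamiltonian Parameter Dynamics}

Fix any disc game embedding $y:S\to\R^r$ with $r>0$. Define
\[
\pi(x;\theta)=\pi_0(x)e^{\theta\cdot y(x)},\qquad P(\theta)=\int_S\pi(x;\theta)\,dx,\qquad \bar y(\theta)=\int_Sy(x)\pi(x;\theta)\,dx .
\]
Let $D$ be the convex set where $P$ is finite, and let $\Theta$ be its interior. If $y$ is bounded, then $\Theta=D=\R^r$.

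\begin{snugshade}
\textbf{Theorem 2: [Hamiltonian Closure]} A population $\pi$ solves \eqref{eq:rep} if and only if $\pi(\cdot,t)=\pi(\cdot;\theta(t))$ for a $C^1$ curve in $\R^r$ with $\theta(0)=0$ and $\dot\theta=v(\bar y(\theta))$. The population determines the curve. On $\Theta$, the function $P$ is smooth and the parameter equation reads
\begin{equation}\label{eq:ham}
\dot\theta=v(\bar y(\theta))=U\nabla P(\theta),\qquad\text{that is,}\qquad
\dot\theta_{2k-1}=\frac{\partial P}{\partial\theta_{2k}},\quad \dot\theta_{2k}=-\frac{\partial P}{\partial\theta_{2k-1}} .
\end{equation}
\end{snugshade}

\textbf{Proof:} Let $\pi$ be a solution. By independence, the vectors $y(x)$ span $\R^r$ even after any null set of types is removed. So, by \eqref{eq:factor}, each $y_j$ is a linear combination of functions $f(x_i,\cdot)$ with nonexceptional $x_i$. Thus $m(t)=\int y(x)\pi(x,t)\,dx$ exists and is continuous, and $\phi(x,t)=y(x)\cdot Um(t)$. Define
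\[
\theta(t)=\int_0^tUm(s)\,ds .
\]
Now \eqref{eq:int} says that $\pi(\cdot,t)=\pi(\cdot;\theta(t))$. Hence $m=\bar y(\theta)$ and $\dot\theta=U\bar y(\theta)$. Conversely, along any such curve, $\partial_t\log\pi=y\cdot\dot\theta=y\cdot U\bar y(\theta)=\phi$. Independence shows that $\pi$ determines $\theta$.

On a cube centered at a point of $\Theta$, any polynomial in $y$ times $e^{\theta\cdot y}$ is at most a constant times $\sum_c e^{c\cdot y}$, where $c$ runs over the corners of the doubled cube. For a small cube these corners lie in $\Theta$. We may therefore differentiate under the integral to all orders:
\begin{equation}\label{eq:der}
\nabla P(\theta)=\bar y(\theta),\qquad \nabla^2P(\theta)=\int_S y\,y\T\,\pi(x;\theta)\,dx .\quad\square
\end{equation}

\textbf{Remark:} When $0\in\Theta$, local existence and uniqueness for \eqref{eq:rep} now follow from the same facts for \eqref{eq:ham}. A general interaction rate $\rho(P)$ multiplies both equations by $\rho(P)/P$. By the chain rule, this replaces the Hamiltonian with $\int\rho(P)/P\,dP$. $\square$

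\subsection{Dynamical Characterization}

For $w\neq0$, the function $w\cdot y$ is nonzero on a set of positive measure. Since the exponential is strictly convex, $P$ is strictly convex on $D$. Likewise, $w\T\nabla^2P\,w=\int(w\cdot y)^2\pi>0$ on $\Theta$.

An \textit{orbit} is a maximal solution of \eqref{eq:ham} in $\Theta$. It describes the population started from $\pi(\cdot;\theta(0))$. The point $\theta(0)$ is \textit{recurrent} if $\theta(t_n)\to\theta(0)$ for some times $t_n\to\infty$. Since $y$ matters only up to null sets, we take the embedded type set $\Psi$ to be its essential range, the smallest closed set containing $y(x)$ for almost every $x$.

\begin{snugshade}
\textbf{Theorem 3: [Recurrence and the Convex Hull Test]} The flow \eqref{eq:ham} conserves $P$ and volume. Moreover:
\begin{enumerate}
\item Suppose that the origin is interior to $\conv\Psi$. Then $P(\theta)\geq\kappa\|\theta\|$ for some $\kappa>0$, every orbit is bounded, and $P$ has a unique minimizer $\theta_*$. Almost every point whose orbit exists for all $t\geq0$ is recurrent. If $D$ is open, in particular if $\Psi$ is bounded, then every orbit exists for all time and $\theta_*$ is an equilibrium.
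\item Otherwise, $P$ has no minimizer, and a fixed linear function of $\theta$ decreases strictly along every orbit. There is no equilibrium and no recurrent point.
\end{enumerate}
\end{snugshade}

\textbf{Proof:} Both conservation laws come from $z\T Uz=0$. By \eqref{eq:der},
\[
\frac{d}{dt}P(\theta)=\bar y\T U\bar y=0,\qquad \operatorname{div}(U\nabla P)=\int_S y\T Uy\;\pi(x;\theta)\,dx=0 .
\]
The two cases are separated by the number
\[
\kappa=\min_{\|w\|=1}\int_S\max\big(w\cdot y(x),0\big)\,\pi_0(x)\,dx ,
\]
where the minimum is attained by Fatou's lemma. Indeed, $\kappa=0$ exactly when $\Psi$ lies in a half-space $\{z:w\cdot z\leq0\}$, that is, exactly when the origin is not interior to $\conv\Psi$.

\textit{Suppose that $\kappa=0$.} For some unit vector $w$, we have $w\cdot y\leq0$ almost everywhere, with strict inequality on a set of positive measure. Hence $P(\theta+w)<P(\theta)$ on $D$, and along every orbit
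\[
\frac{d}{dt}\,(Uw)\cdot\theta=(Uw)\cdot(U\bar y)=w\cdot\bar y<0 .
\]

\textit{Suppose that $\kappa>0$.} Integrating $e^s\geq\max(s,0)$ at $s=\theta\cdot y(x)$ gives
\begin{equation}\label{eq:bound}
P(\theta)\geq\kappa\|\theta\|,\qquad\text{so}\qquad \|\theta(t)\|\leq P(\theta(0))/\kappa .
\end{equation}
The sublevel sets of $P$ are closed by Fatou's lemma, hence compact. So $P$ has a minimizer, which is unique by strict convexity. If $D$ is open, these compact sets lie in $\Theta$. Then all orbits exist for all time, and $\nabla P(\theta_*)=0$.

We finish with Poincar\'e's pigeonhole argument. Fix a closed ball $B\subset\Theta$. Let $W$ be the Borel set of points in $B$ whose orbits exist for all $t\geq0$ but lie outside $B$ at $t=1,2,\dots$. The images of $W$ at times $0,1,2,\dots$ are disjoint, since the flow is injective. They have equal volume, and by \eqref{eq:bound} they lie in one bounded set. So $W$ is null. Discard these sets for all balls with rational center and radius. Any remaining point whose orbit exists for all $t\geq0$ returns to each of its neighborhoods at a positive integer time, and is therefore recurrent. $\square$

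\textbf{Remark:} Inequality \eqref{eq:bound} reverses the usual order of argument. In \cite{Disc,MPP}, an equilibrium is used to confine the orbits. Here the confinement is read from the initial population, and the equilibrium is a consequence. $\square$

\textbf{Remark:} Corollary 5.1 of \cite{Disc} tacitly assumes that orbits exist for all time. Theorem 3 proves this whenever $D$ is open, which covers bounded embeddings and the Gaussian and Laplace examples of that paper in the recurrent case. Appendix Section \ref{app:example} shows that it can fail otherwise. $\square$

\begin{snugshade}
\textbf{Corollary 3.1: [Periodicity]} If $r=2$ and $P$ has a minimizer, then every orbit that exists for all $t\geq0$ is constant or periodic.
\end{snugshade}

\textbf{Proof:} Put $z=\theta-\theta_*$, and suppose that the conserved quantity $\delta=P(\theta)-P(\theta_*)$ is positive. By convexity, $\disc(z,\dot z)=-z\cdot\nabla P\leq-\delta$. Since $z$ is bounded, its angular velocity $\disc(z,\dot z)/\|z\|^2$ stays below a negative constant, so $z$ completes a full turn. A ray from $\theta_*$ meets each level set of $P$ at most once, so the orbit closes. $\square$

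\begin{snugshade}
\textbf{Corollary 3.2: [Equilibria]} For $\theta\in\Theta$, the following are equivalent: $\pi(\cdot;\theta)$ is a steady state, $\theta$ is an equilibrium, and $\theta$ minimizes $P$. Such a point $\theta_*$ is unique and Lyapunov stable. Its linearization consists of $r/2$ independent harmonic oscillators. Their frequencies are $P(\theta_*)\omega_k$, where $\pm i\omega_k$ are the nonzero eigenvalues of $F$ for the reference density $\pi(\cdot;\theta_*)/P(\theta_*)$.
\end{snugshade}

\textbf{Proof:} Each of the three conditions says that $\nabla P(\theta)=0$. The compact sets $\{P\leq P(\theta_*)+\delta\}$ are invariant neighborhoods of $\theta_*$ that shrink to it as $\delta\downarrow0$. This gives stability.

The Jacobian at $\theta_*$ is $U\Sigma$, where $\Sigma=\nabla^2P(\theta_*)$. It is similar to the invertible skew-symmetric matrix $\Sigma^{1/2}U\Sigma^{1/2}$, whose real Schur form splits the linearization into oscillators. Finally, for the stated reference density, \eqref{eq:factor} shows that $F$ maps into the span of the $y_j$ and that $P(\theta_*)F(w\cdot y)=(U\Sigma w)\cdot y$. This identifies the eigenvalues. $\square$

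\begin{snugshade}
\textbf{Corollary 3.3: [Centroid Dynamics]} The map $\theta\mapsto\bar y(\theta)$ is a diffeomorphism from $\Theta$ onto its image. It transforms \eqref{eq:ham} into the autonomous adaptive dynamics equation
\[
\frac{d}{dt}\bar y=C(\bar y)\,v(\bar y),
\]
where $C(\bar y)$ is $P(\theta)$ times the covariance of $y$ under the probability density $\pi(\cdot;\theta)/P(\theta)$.
\end{snugshade}

\textbf{Proof:} The map is $\nabla P$. It is injective by strict convexity, and its derivative $\nabla^2P$ is invertible. The chain rule gives $d\bar y/dt=\nabla^2P\,U\bar y$. By \eqref{eq:der}, $\nabla^2P=C+\bar y\,\bar y\T/P$, and the last term annihilates $U\bar y$. $\square$

\subsection{Generalization}

The same steps give the extensions to nonlinear growth and to metapopulations \cite[Theorems 6 and 7]{Disc}. We state them for bounded $y$, so that all integrals converge. Let $g$ be continuous on $[0,\infty)$, with $0<g(p)\leq cp$ for $p>0$. Let $M$ be a symmetric matrix indexed by finitely many patches. Consider
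\[
\partial_t\pi_i(x,t)=g(\pi_i(x,t))\sum_jM_{ij}\int_Sf(x,x')\pi_j(x',t)\,dx',
\]
with initial densities that are integrable and positive on $S$.

Let $G_i(x,s)$ be the solution at time $s$ of $p'=g(p)$, $p(0)=\pi_i(x,0)$. Since $\int_1^p du/g(u)$ maps $(0,\infty)$ bijectively onto $\R$, this solution is unique and increases from $0$ to $\infty$ as $s$ runs over $\R$. It is at most $\pi_i(x,0)e^{c|s|}$. Write $\bar y_j=\int y\,\pi_j$. Separation of variables replaces \eqref{eq:int} and gives
\[
\pi_i(x,t)=G_i\big(x,\theta^{[i]}(t)\cdot y(x)\big),\qquad \theta^{[i]}(t)=\sum_jM_{ij}\int_0^tU\bar y_j(s)\,ds .
\]
Therefore
\[
\dot\theta=(M\otimes U)\nabla H(\theta),\qquad H(\theta)=\sum_i\int_S\int_0^{\theta^{[i]}\cdot y(x)}G_i(x,s)\,ds\,dx .
\]
The function $H$ is convex and $C^2$. Since $M\otimes U$ is skew-symmetric, the flow conserves $H$ and volume. If $\kappa>0$, monotone convergence shows that the slope of $H$ tends to $+\infty$ along every ray from the origin. A closed convex set that contains the origin but no such ray is bounded. So the sublevel sets of $H$ are compact, and the pigeonhole argument again gives recurrence almost everywhere.

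\section{Conclusions}

The Hamiltonian description of zero-sum selection in \cite{Disc} follows from the factorization $f(x,x')=y(x)\T Uy(x')$ and the independence of the coordinates of $y$. Subtraction provides the factorization, and integration in time provides the parameters. The single number $\kappa$ then decides between recurrence and monotone drift, and bounds the orbits in the recurrent case. Eigenfunctions remain useful for approximating a game and for computing frequencies near equilibrium, but closure and recurrence do not require them.

\section{Appendix}

\subsection{The Schur Form in Theorem 1}\label{app:schur}

This is the classical variational proof of Schmidt's expansion \cite{Schmidt}, adapted to skew-symmetric kernels. Call an orthonormal pair $(a,b)$ a \textit{Schur pair} if $Fb=\omega a$ and $Fa=-\omega b$ for some $\omega>0$.

\textit{Every nonzero $f$ has a Schur pair.} Let $\omega=\|F\|>0$. Choose unit vectors $h_n$ with $\|Fh_n\|\to\omega$, and pass to a subsequence that converges weakly to some $b$ with $\|b\|\leq1$. For $\nu$-almost every $x$,
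\[
Fh_n(x)=\langle f(x,\cdot),h_n\rangle\to Fb(x),\qquad |Fh_n(x)|\leq\|f(x,\cdot)\| .
\]
Dominated convergence gives $\|Fb\|=\omega$, so $\|b\|=1$. Put $a=Fb/\omega$. Skew-symmetry gives $\langle a,b\rangle=0$ and $\langle Fa,b\rangle=-\omega$. Since $\|Fa\|\leq\omega$, equality holds in the Cauchy--Schwarz inequality, and $Fa=-\omega b$.

\textit{Schur pairs exhaust $f$.} Take a maximal family of mutually orthogonal Schur pairs $(a_k,b_k)$. The kernels $(a_k\wedge b_k)/\sqrt2$ are orthonormal, and the corresponding coefficients of $f$ are $\sqrt2\,\omega_k$. By Bessel's inequality, the family is countable and
\[
f'=f-\sum_k\omega_k\,a_k\wedge b_k
\]
converges in $L^2(\nu\times\nu)$. The operator $F'$ of $f'$ annihilates every $a_k$ and $b_k$, and agrees with $F$ on their orthogonal complement. If $f'\neq0$, it has a Schur pair. That pair lies in $\range F'$, so it is orthogonal to every $a_k$ and $b_k$. It is then a further Schur pair for $f$, contradicting maximality. Thus $f'=0$. $\square$

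\subsection{A Population That Ends in Finite Time}\label{app:example}

A unique minimizer of $P$ does not by itself guarantee that orbits exist for all time. Take $S=\R^2$, $f=\disc$, $y(x)=x$, and
\[
\pi_0(x)=\frac{e^{-|x_1|}}{1+x_1^4}\cdot\frac{e^{-x_2^2/2}}{\sqrt{2\pi}} .
\]
Then $P(\theta)=A(\theta_1)e^{\theta_2^2/2}$, where $A$ is even, convex, and finite exactly on $[-1,1]$. The origin is the unique minimizer, and $A\leq A(1)$ on $[-1,1]$.

Start anywhere in the nonempty open subset of $\Theta$ where $\theta_2>0$ and $P>e^{1/2}A(1)$. Conservation of $P$ keeps $\theta_2>1$, so $\dot\theta_1=P\theta_2>P$. Thus $\theta_1$ reaches $1$ within time $2/P$, with positive velocity. By Theorem 2, any continuation of the population would have $\theta_1>1$, where its mass and centroid diverge. The proviso on existence in Theorem 3 therefore cannot be removed. $\square$

\end{document}
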